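\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\EXPN}{\mathrm{EXPN}}
\newcommand{\TOLL}{\mathrm{TOLL}}
\newcommand{\LOAN}{\mathrm{LOAN}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{What Thy Neighbor Neglects: \\ Near-Optimal Regret for Every Sequence of Side Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An individual who plays an adversarial bandit can learn from the actions and rewards of her neighbors. How much is a given pattern of behavior by the neighbors worth to her? Celis and Salehi bounded her regret by a sum of variance terms, each evaluated at the distribution she uses in that round. We show that the whole sum can instead be evaluated at a \emph{single} worst-case distribution. The resulting quantity $\rho$ determines the optimal regret for every schedule of the neighbors and every horizon: with $K$ arms, every algorithm has regret $\Omega(\rho)$, and ours has regret $O(\rho\ln K/\sqrt{\ln\ln K})$. Against adaptive neighbors and adversaries, this logarithmic factor is optimal up to a constant. Our algorithm also retains the guarantee of Celis and Salehi, and on some schedules its regret is smaller than that of their algorithm by a factor $K^{1/4-o(1)}$. We then determine, up to log factors and for horizons $T\ge K^4$, the optimal regret for every sequence of deterministic or random feedback graphs with self-loops, which addresses a question of Alon et al. It can be $\widetilde O(\sqrt T)$ when the known bounds, based on independence numbers, give only $\sqrt{KT}$.
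\end{abstract}

\section{Introduction}

People who learn from their peers have little say in what those peers try. A farmer may see most varieties of seed planted in nearby fields every year, while a few varieties are out of fashion and are rarely planted. If the same varieties are always neglected, she has to test them herself. If fashions rotate, she eventually sees all of them, even though each single year looks just as uninformative as before. This raises the question: \emph{For a given behavior of her neighbors over time, what is the smallest regret an individual can guarantee, and can she attain it without knowing that behavior in advance?}

Celis and Salehi \cite{CS17} modeled such learning as a bandit problem with $K$ arms and $T$ rounds. Let $p(t)$ be the individual's distribution over arms in round $t$, let $q^i(t)$ be that of her $i$-th neighbor, and write
\[
Q_j(t)=\sum_{i}q^i_j(t),\qquad \gamma_t(u)=\sum_{j:\,u_j>0}\frac{u_j}{u_j+Q_j(t)} .
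\]
Their main theorem \cite[Theorem 4.1]{CS17} states that their algorithm $\EXPN$ has regret at most
\begin{equation}\label{eq:CS}
\E\left[2\sqrt{\Big(T+\sum\nolimits_{t}\gamma_t(p(t))\Big)\ln K}\right].
\end{equation}
Their matching lower bound is stated for $\EXPN$ only, so it leaves room for a better algorithm. There is in fact a great deal of room. The adversary can steer $p(t)$ towards whichever arms are currently neglected, and then \eqref{eq:CS} cannot tell rotating neglect from permanent neglect. In this paper we make such steering unprofitable, and show that what remains is unavoidable.

\subsection{Summary of Our Results}

\paragraph{The Model.}
We use the adversarial model of \cite{CS17}, written with losses (one minus rewards). There are $K\ge2$ arms and $b$ neighbors. Round $t$ proceeds as follows.
\begin{enumerate}[label=(\arabic*),itemsep=1pt]
\item The adversary fixes $\ell(t)\in[0,1]^K$ and the neighbors fix $q^1(t),\dots,q^b(t)$. These may be arbitrary, jointly randomized, functions of the past.
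\item The individual fixes $p(t)$ using her past observations. She draws $a(t)\sim p(t)$, and each neighbor draws an arm from its own distribution. These draws are independent.
\item She sees the drawn arms, their losses, and the distributions that the neighbors have just used.
\end{enumerate}
Her regret is $R=\max_j\E\sum_{t=1}^T(\ell_{a(t)}(t)-\ell_j(t))$. If all the $q^i(t)$ are fixed before the game, we call them a \emph{schedule}.

\paragraph{The Algorithm in the Social Setting.}
We define a number $\rho$ that depends only on the neighbors' distributions and satisfies
\[
\rho^2\le T+\sup_{u}\sum_{t=1}^T\gamma_t(u),
\]
where $u$ ranges over distributions on arms. The supremum is \emph{outside} the sum over time. Our algorithm $\TOLL$ has regret $O(\rho\ln K/\sqrt{\ln\ln K})$ and simultaneously satisfies \eqref{eq:CS} up to a constant (Theorem~\ref{thm:main}). For every schedule, no algorithm can guarantee less than $\rho/500$, even if it knows the schedule (Theorem~\ref{thm:lb}). In the adaptive model above, the logarithmic factor cannot be improved (Theorem~\ref{thm:log}). The gain does not come from a sharper analysis of $\EXPN$: on one schedule $\EXPN$ really suffers $\Omega(K^{1/4}\sqrt{T\ln K})$, whereas $\TOLL$ guarantees $O(\sqrt T\ln K)$ (Proposition~\ref{prop:expn}).

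\paragraph{The Algorithm in the Arm-Network Setting.}
We then let the side observations depend on the individual's own action, through a random and time-varying arm-network (feedback graph). Here the single distribution $u$ is replaced by a \emph{shrinking chain} of sets of arms. This gives a quantity $\cN$ such that, for $T\ge K^4$, the optimal regret of every sequence of networks is $\sqrt{\cN}$ up to log factors (Theorems~\ref{thm:net} and~\ref{thm:netlb}). The algorithm runs in polynomial time and learns about each network only after acting. The quantity $\cN$ can be smaller than the sum of the independence numbers by a factor $\Omega(K)$ (Proposition~\ref{prop:alpha}).

\section{Related Work}

The closest work is \cite{CS17}, whose model and loss estimator we use. Cooperative adversarial bandits \cite{CGM19,BM19} differ in that all agents follow a prescribed protocol. Free-riding on other agents has also been studied for stochastic rewards \cite{JKL20}.

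Arm-networks were introduced in \cite{MS11}. For a sequence of networks with independence numbers $\alpha_t$, the known regret bounds are $\widetilde O(\sqrt{\sum_t\alpha_t})$ \cite{KNVM14,ACDK15,ACG17}. For undirected networks the sharpest is $O(\sqrt{\bar\alpha T(1+\ln(K/\bar\alpha))})$, where $\bar\alpha$ is the average of the $\alpha_t$ \cite{EECC23}. For a \emph{fixed} network, the optimal regret is known up to log factors at all horizons \cite{KC23}, and near-optimal small-loss bounds were found recently \cite{ZZLM26}. Alon et al.\ \cite{ACG17} asked for a characterization that covers arbitrary sequences. Towards this, \cite{RF19} gives the lower bound $\Omega(\sqrt{\beta T})$, where $\beta$ is the size of a set that is independent in every round. For random networks, \cite{KNV16} treats a time-varying observation probability shared by all arms, and \cite{EFHC22} treats edge-dependent probabilities that are constant in time. Those two papers do not assume that the probabilities are revealed, whereas we do, as in \cite{CS17}. Some assumption of this kind is needed when the feedback varies adversarially \cite{CHK16}. We know of no earlier bounds that match for every sequence, in either setting. Our gains are polynomial, and we do not improve the log factors of \cite{EECC23} on sequences where their bound is already tight.

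Several of our tools have precedents. Adding a variance correction to the losses appears in \cite{SL14,WL18,CLW21}; what is new in $\TOLL$ is the rule that decides which arms receive it. We handle changing learning rates through the mix loss, as in \cite{REGK14}. The repayment step of our second algorithm was suggested by the pathwise proof of Doob's inequality \cite{ABP13}, and is related in spirit to the negative regret terms of \cite{ALNS17}. Making informative arms more costly in a lower bound goes back to \cite{MS11,ACG17}.

\section{Technical Overview for the Social Setting}

\subsection{Preliminaries}

Let $r_j(t)=1-\prod_i(1-q^i_j(t))$ be the probability that some neighbor selects arm $j$. If the individual selects $j$ with probability $x$, she observes it with probability
\[
o_j(t,x)=x+(1-x)r_j(t)\ge\max\{x,r_j(t)\}.
\]
We write $o_j(t)=o_j(t,p_j(t))$ and set $1/0=\infty$. The union bound and the inequality $e^{-y}\le1/(1+y)$ give
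\begin{equation}\label{eq:o}
\frac1{x+Q_j(t)}\le\frac1{o_j(t,x)}\le1+\frac1{x+Q_j(t)} ;
\end{equation}
the right-hand inequality is the content of \cite[Lemma 4.3]{CS17}. Let $\E_t$ denote expectation conditioned on everything that is fixed before the draws of round $t$. The estimator
\begin{equation}\label{eq:est}
\hat\ell_j(t)=\frac{\ell_j(t)}{o_j(t)}\,\one\{j\text{ is observed in round }t\}
\end{equation}
satisfies $\E_t\hat\ell_j(t)=\ell_j(t)$ and $\E_t\hat\ell_j(t)^2\le1/o_j(t)$.

For $h\ge1$ define
\[
\phi^h_{j,t}(x)=x\min\Big\{h,\frac1{o_j(t,x)}\Big\},\qquad
\Gamma(h)=\max_u\sum_{t=1}^T\sum_{j=1}^K\phi^h_{j,t}(u_j),
\]
where the maximum is over distributions $u$. The function $\phi^h_{j,t}(x)$ is nondecreasing and $\phi^h_{j,t}(x)/x$ is nonincreasing. Hence, for $x,y\in[0,1]$ and $\lambda\ge1$,
\begin{equation}\label{eq:phi}
x\le\lambda y\quad\Longrightarrow\quad\phi^h_{j,t}(x)\le\lambda\,\phi^h_{j,t}(y).
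\end{equation}
Moreover, $\Gamma$ is continuous, $\Gamma(h)/h$ is nonincreasing, and $T\le\Gamma(h)\le hT$. So there is a unique $\rho\in[\sqrt T,T]$ with
\[
\Gamma(\rho)=\rho^2 .
\]
This is our measure of the neighbors' behavior. It is random if the neighbors are adaptive. The truncation at $h$ matters only for short horizons, as the next lemma shows.

\begin{lem}\label{lem:rho}
Let $\Gamma^\star=T+\sup_u\sum_t\gamma_t(u)$. Then $\rho^2\le\Gamma^\star$. If $T\ge4K^2$, then also $\rho^2\ge\Gamma^\star/4$.
\end{lem}
\begin{proof}
The first claim follows from \eqref{eq:o}. For the second, fix $u$ and let $u'_j=(u_j+1/K)/2$. Then $1/o_j(t,u'_j)\le2K\le\rho$ and $u_j\le 2u_j'$. By \eqref{eq:phi} with $h\to\infty$, and then by \eqref{eq:o},
\[
\sum_j\phi^\rho_{j,t}(u_j')\ge\frac12\sum_{j:\,u_j>0}\frac{u_j}{o_j(t,u_j)}\ge\frac12\max\{1,\gamma_t(u)\}\ge\frac{1+\gamma_t(u)}4 .
\]
Summing over $t$ completes the proof.
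\end{proof}

\subsection{Formal Statement of Results}

Let $\Lambda_K=\ln K/\sqrt{\ln\ln(8K)}$.

\begin{thm}\label{thm:main}
There is a universal constant $C$ such that, for all $K$, $T$ and $b$, and against any adversary and any neighbors,
\[
R_{\TOLL}\le\E\left[\min\left\{C\Lambda_K\,\rho,\ \ 5\sqrt{\Big(T+\sum\nolimits_t\gamma_t(p(t))\Big)\ln K}\right\}\right].
\]
The algorithm needs to know only $K$ in advance.
\end{thm}

The second term is \eqref{eq:CS} with constant $5$, evaluated, as there, along the algorithm's own distributions. The first term is the improvement. It is matched on every schedule, up to the factor $\Lambda_K$.

\begin{thm}\label{thm:lb}
For all $K$ and $T$, every schedule and every algorithm, even one that knows the schedule, there is a fixed sequence of losses on which $R\ge\rho/500$.
\end{thm}

In the generality of Theorem~\ref{thm:main}, the factor $\Lambda_K$ is also necessary.

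\begin{thm}\label{thm:log}
There is a universal $c>0$ with the following property. For every sufficiently large $K$ there are arbitrarily large $T$, each with a number $\bar\rho$, such that for every algorithm some adaptive adversary and $K$ adaptive neighbors ensure that $\rho\le\bar\rho$ always, and $R\ge c\,\Lambda_K\,\bar\rho$.
\end{thm}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}, and the two lower bounds in Appendix~\ref{app:lb}.

\subsection{The $\TOLL$ Algorithm}

In the usual analysis of multiplicative weights with rate $\delta$, the variance of arm $j$ costs the individual $\delta p_j(t)/(2o_j(t))$. She can avoid this cost by adding a \emph{toll} of $\delta/(2o_j(t))$ to the estimated loss of $j$. In exchange, her regret against $j$ grows by the toll. Variance costs add up over the arms, but only the tolls of the best arm count. We therefore give every arm a budget for tolls, and pay for its variance only once that budget is used up. The budget is split among the possible orders of magnitude of $p_j(t)$, so that it cannot be exhausted while the arm is unimportant.

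Let $m=\lceil2\ln K/\ln\ln(8K)\rceil$ and $\lambda=K^{1/m}\le\sqrt{\ln(8K)}$. Start with $D_0=1$, with $Z_j(0)=0$, and with counters $C_{j,k}=0$ for $j\in[K]$ and $k\in[m]$. In round $t$:
\begin{enumerate}[itemsep=1pt]
\item Set $\delta_t=\sqrt{\ln K/D_{t-1}}$ and play $p_j(t)\propto\exp(-\delta_tZ_j(t-1))$.
\item After the round, compute $\hat\ell_j(t)$ and $c_j(t)=\min\{2/\delta_t,\,1/o_j(t)\}$.
\item An arm $j$ with $p_j(t)>1/K$ has a unique \emph{level} $k\in[m]$ such that $\lambda^{-k}<p_j(t)\le\lambda^{1-k}$. Add $c_j(t)$ to $C_{j,k}$, and call $j$ \emph{tolled} if the updated counter is at most $D_{t-1}/m$. All other arms are \emph{untolled}.
\item Set $z_j(t)=\hat\ell_j(t)+\frac12\delta_tc_j(t)\one\{j\text{ tolled}\}$ and $Z_j(t)=Z_j(t-1)+z_j(t)$. Set $D_t=D_{t-1}+d_t$, where
\[
d_t=\sum_{j\text{ tolled}}p_j(t)+\sum_{j\text{ untolled}}p_j(t)c_j(t).
\]
\end{enumerate}
Given $r(t)$, a round takes $O(K)$ operations.

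\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first bound the regret in terms of $D_T$, and then bound $D_T$ in terms of a single distribution.

\begin{lem}\label{lem:regD}
$R_{\TOLL}\le\frac72\,\E\sqrt{D_T\ln K}$.
\end{lem}
\begin{proof}
Let $M_t=-\delta_t^{-1}\ln\sum_jp_j(t)e^{-\delta_tz_j(t)}$, which is nonnegative.

\emph{One round.} We omit the index $t$. Every arm satisfies
\[
\E_te^{-\delta\hat\ell_j}\le1-\delta\ell_j+\delta^2c_j/2 .
\]
If $c_j=1/o_j$, this follows from $e^{-x}\le1-x+x^2/2$ for $x\geq 0$. If $c_j=2/\delta$, the right-hand side is at least $1$. The set of tolled arms does not depend on the draws of the round, so for a tolled arm $1+x\le e^x$ gives
\[
\E_te^{-\delta z_j}\le e^{-\delta\ell_j}\le1-\delta\ell_j+\delta^2/2 .
\]
Thus $\E_t\sum_jp_je^{-\delta z_j}\le1-\delta\ip p\ell+\delta^2d/2$. By Jensen's inequality, $\ln x\le x-1$ and $M_t\ge0$,
\begin{equation}\label{eq:gap}
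\ip{p(t)}{\ell(t)}-\E_tM_t\le\min\Big\{1,\frac{\delta_td_t}2\Big\}\le\frac32\sqrt{\ln K}\,\big(\sqrt{D_t}-\sqrt{D_{t-1}}\big).
\end{equation}
To check the last step, note that if $d_t\le3D_{t-1}$ then $d_t/\sqrt{D_{t-1}}\le3(\sqrt{D_t}-\sqrt{D_{t-1}})$. Otherwise $\sqrt{D_t}-\sqrt{D_{t-1}}\ge1$, and $\frac32\sqrt{\ln2}>1$.

\emph{Telescoping.} The function $\Phi_t(\delta)=-\delta^{-1}\ln\big(\frac1K\sum_je^{-\delta Z_j(t)}\big)$ is nonincreasing in $\delta$, by the power mean inequality. We have $M_t=\Phi_t(\delta_t)-\Phi_{t-1}(\delta_t)$, $\Phi_0=0$ and $\delta_{t+1}\le\delta_t$. So for every $j$,
\begin{equation}\label{eq:tel}
\sum_tM_t\le\Phi_T(\delta_T)\le Z_j(T)+\frac{\ln K}{\delta_T}\le Z_j(T)+\sqrt{D_T\ln K}.
\end{equation}

\emph{Tolls.} Fix $j$, and let $Y_t$ be the sum of $c_j(s)$ over the rounds $s\le t$ in which $j$ is tolled. Each level contributes at most the value of its counter in the last such round at that level, which is at most $D_{t-1}/m$. Hence $Y_t\le D_{t-1}$, and
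\begin{equation}\label{eq:toll}
Z_j(T)-\sum_t\hat\ell_j(t)\le\sqrt{\ln K}\sum_{t:\,Y_t>0}\frac{Y_t-Y_{t-1}}{2\sqrt{Y_t}}\le\sqrt{Y_T\ln K}\le\sqrt{D_T\ln K}.
\end{equation}
Now sum \eqref{eq:gap} over $t$, apply \eqref{eq:tel} and \eqref{eq:toll}, and take expectations.
\end{proof}

\begin{lem}\label{lem:D}
Let $\kappa=m+\lambda+3$ and $h=\max\{\rho,2/\delta_T\}$. On every run, $D_T\le\kappa\,\Gamma(h)$.
\end{lem}
\begin{proof}
Write $\Gamma=\Gamma(h)$ and $V_j(x)=\sum_t\min\{h,1/o_j(t,x)\}$, so that $\Gamma=\max_u\sum_ju_jV_j(u_j)$. Note that $c_j(t)\le\min\{h,1/o_j(t)\}$ for all $t$. In particular, $d_t\le\Gamma$.

Call $(j,k)$ \emph{heavy} if the final value of $C_{j,k}$ exceeds $\Gamma$. Let $\pi_j$ be the largest $\lambda^{-k}$ for which $(j,k)$ is heavy, and let $\pi_j=0$ if there is none. If $\pi_j>0$, then every round that contributed to the corresponding counter had $p_j(t)>\pi_j$, and so $V_j(\pi_j)>\Gamma$. It follows that $\sum_j\pi_j<1$. Indeed, otherwise the distribution $u=\pi/\sum_j\pi_j$ would satisfy $u\le\pi$, and hence $\sum_ju_jV_j(u_j)>\Gamma$. We may therefore fix a distribution $u$ with $u_j\ge\pi_j$ for all $j$.

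Let $\tau$ be the last round with $D_{\tau-1}\le m\Gamma$; it exists because $D_0=1$. Then $D_\tau\le(m+1)\Gamma$. Suppose $j$ is untolled in a round $t>\tau$. Either $p_j(t)\le1/K$, or the counter of its level exceeds $D_{t-1}/m>\Gamma$, in which case $p_j(t)\le\lambda\pi_j\le\lambda u_j$. In both cases \eqref{eq:phi} gives
\[
p_j(t)c_j(t)\le\phi^h_{j,t}(1/K)+\lambda\,\phi^h_{j,t}(u_j).
\]
Tolled arms contribute at most $1$ to each $d_t$. Hence $\sum_{t>\tau}d_t\le T+\Gamma+\lambda\Gamma\le(\lambda+2)\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We bound $\sqrt{D_T\ln K}$ in two ways on every run, and apply Lemma~\ref{lem:regD}.

By \eqref{eq:o}, $d_t\le\sum_jp_j(t)/o_j(t)\le1+\gamma_t(p(t))$. So $D_T\le2(T+\sum_t\gamma_t(p(t)))$. Since $\frac72\sqrt2<5$, this gives the second term.

For the first term, $\Gamma(h)\le(h/\rho)\Gamma(\rho)=h\rho$, so Lemma~\ref{lem:D} gives $D_T\le\kappa h\rho$. If $h=\rho$, then $\sqrt{D_T\ln K}\le\rho\sqrt{\kappa\ln K}$. Otherwise $h=2/\delta_T\le2\sqrt{D_T/\ln K}$, and so $\sqrt{D_T\ln K}\le2\kappa\rho$. As $\kappa=O(\ln K/\ln\ln(8K))$, both bounds are $O(\Lambda_K\rho)$.
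\end{proof}

\subsection{Comparison to Alternate Approaches}

By $\EXPN$ we mean the version analyzed in the proof of \cite[Theorem 4.1]{CS17}. It plays $p_j(t)\propto\exp(-\delta_t\sum_{s<t}\hat\ell_j(s))$ with $\delta_t^2=\ln K/\sum_{s\le t}(1+\gamma_s(p(s)))$. For what follows, the term $s=t$ may be replaced by any number in $[1,K+1]$ that is fixed before the draws, provided $\delta_t$ is nonincreasing.

\begin{prop}\label{prop:expn}
Let $K=sn$ and $b=s^2$ for integers $2\le s\le n$. For every sufficiently large multiple $T$ of $2s$, there is a schedule of $b$ neighbors with $\rho\le\sqrt{3KT/b}$, and a fixed sequence of losses, such that
\[
R_{\EXPN}\ge\frac{b^{1/4}}5\sqrt{\frac{KT\ln K}b}.
\]
\end{prop}

The proof is in Appendix~\ref{app:comp}. The schedule is the rotating neglect of the introduction. For $b=K$, the regret of $\TOLL$ on it is $O(\Lambda_K\sqrt T)$, while that of $\EXPN$ is $\Omega(K^{1/4}\sqrt{T\ln K})$. Applying an arm-network bound to the realized observations is worse still. In each round $\Omega(K)$ arms are, in expectation, selected by no neighbor. These arms form an independent set, so such bounds are no better than order $\sqrt{KT}$.

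\section{Technical Overview for the Arm-Network Setting}

\subsection{Preliminaries}

Now the environment fixes, together with $\ell(t)$, a distribution over directed graphs on the arms that contain all self-loops. A graph is drawn from it independently of $a(t)$, and the individual sees the losses of the out-neighbors of $a(t)$. After the round she also learns the probability $\omega_{ij}(t)$ of each edge $i\to j$. Deterministic networks are the case $\omega_{ij}(t)\in\{0,1\}$. The social setting is the case $\omega_{ij}(t)=r_j(t)$ for $i\ne j$. We keep the estimator \eqref{eq:est}, now with $o_j(t)=\sum_ip_i(t)\omega_{ij}(t)\ge p_j(t)$. Define
\[
f_t(A)=\sum_{j\in A}\frac1{\sum_{i\in A}\omega_{ij}(t)},\qquad
\cN=\max_{[K]\supseteq A_1\supseteq A_2\supseteq\dots\supseteq A_T}\ \sum_{t=1}^Tf_t(A_t),
\]
where $f_t(\emptyset)=0$. Clearly $T\le\cN\le KT$.

\subsection{Formal Statement of Results}

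\begin{thm}\label{thm:net}
Let $T\ge K^4$. The algorithm $\LOAN$, which knows only $K$ and $T$ in advance, satisfies
\[
R_{\LOAN}=O\big(\ln T\cdot\E\sqrt{\cN\ln K}\big)
\]
against any adaptive choice of losses and networks.
\end{thm}

\begin{thm}\label{thm:netlb}
Let $T\ge K^4$. For every fixed sequence of distributions over networks and every algorithm, even one that knows the sequence, there is a fixed sequence of losses on which $R\ge\frac1{500}\sqrt{\cN/(1+\ln K)}$.
\end{thm}

The lower bound needs some condition on $T$, already for a fixed star \cite{KC23}. It is proved in Appendix~\ref{app:lb}.

To compare with earlier bounds, take a deterministic network with independence number $\alpha_t$. If it is undirected, then $f_t(A)\le\alpha_t$ by the Caro--Wei inequality. If it is directed, then $f_t(A)\le2\alpha_t\ln(1+K/\alpha_t)$ by the in-degree inequality of \cite{ACG17}. So $\cN$ never exceeds $\sum_t\alpha_t$ by more than a log factor. It can be far smaller, as we show in Appendix~\ref{app:comp}.

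\begin{prop}\label{prop:alpha}
For all $K\ge2$ and $T\ge K^4$ there is a sequence of deterministic undirected networks with $\sum_t\alpha_t\ge KT/2$ and $\cN\le4T$.
\end{prop}

\subsection{The $\LOAN$ Algorithm}

We would like to measure the variance of round $t$ at the future maxima $\max_{s\ge t}p_i(s)$, because their level sets form a shrinking chain. The difficulty is that an informative arm may become popular only later, which makes the variance look smaller than it was. We therefore \emph{lend} weight to informative arms, and take it back when they become popular. Taking weight from a popular arm lowers the total weight by enough to cover the difference.

In this section let $m=\lceil\log_2(KT)\rceil$. The algorithm runs in epochs $e=0,1,\dots$, with rate $\delta=2^{-e}/\sqrt T$ in epoch $e$. It keeps cumulative estimates $\hat L_i$ and balances $B_{i,k}\ge0$ for $k\in[m]$, all reset to $0$ when an epoch starts. At every moment,
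\[
w_i=\exp\Big(-\delta\hat L_i+\sum\nolimits_kB_{i,k}\Big),\qquad W=\sum\nolimits_iw_i .
\]
In round $t$:
\begin{enumerate}[itemsep=1pt]
\item \emph{Play} $p(t)=w/W$, and add $\hat\ell_i(t)$ to each $\hat L_i$.
\item \emph{Lend.} Add $\delta^2y_i(t)/m$ to every $B_{i,k}$, where
\[
y_i(t)=\sum_{j\in S_t}\frac{\omega_{ij}(t)p_j(t)}{o_j(t)^2},\qquad S_t=\Big\{j:p_j(t)\ge\frac1{K\sqrt T}\Big\}.
\]
\item \emph{Collect.} While some pair $(i,k)$ has $B_{i,k}>0$ and $w_i/W\ge2^{-k}$, decrease $B_{i,k}$ by $\min\{B_{i,k},1\}$.
\item \emph{Test.} Let $I$ be the set of rounds of the epoch so far. For $s\in I$, let $\bar p_i(s)=\max_{s\le s'\le t}p_i(s')$ and $\bar o_j(s)=\sum_i\bar p_i(s)\omega_{ij}(s)$. End the epoch if
\[
X=\sum_{s\in I}\sum_{j\in S_s}\frac{p_j(s)}{\bar o_j(s)}\quad\text{exceeds}\quad\frac{\ln K}{m\delta^2}.
\]
\end{enumerate}
Since $T\ge K^4$, we have $y_i(t)\le K^2\sqrt T\le T$, and so $\delta^2y_i(t)\le1$. Each repayment in Step 3 either removes one unit or empties a balance. Hence there are $O(KmT)$ repayments in total, and the algorithm runs in polynomial time.

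\subsection{Proof of Theorem~\ref{thm:net}}

\begin{lem}\label{lem:X}
In every test, $X\le2m\cN$.
\end{lem}
\begin{proof}
For each $k\in[m]$, the sets $A^k_s=\{i:\bar p_i(s)\ge2^{-k}\}$ shrink as $s\in I$ grows. Extending this chain by $[K]$ before $I$ and by $\emptyset$ after $I$ shows that $\sum_{s\in I}f_s(A_s^k)\le\cN$. For $j\in S_s$, let $k\in[m]$ be the smallest index with $j\in A^k_s$; it exists because $p_j(s)\ge2^{-m}$. Then $p_j(s)\le2^{1-k}$ and $\bar o_j(s)\ge2^{-k}\sum_{i\in A^k_s}\omega_{ij}(s)$. So $p_j(s)/\bar o_j(s)$ is at most twice the term of $j$ in $f_s(A^k_s)$. Now sum over $j$ and $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Fix an epoch, and let $I$, $\bar p$, $\bar o$ and $X$ be as in its last test. Put
\[
v_t=\ip{y(t)}{p(t)}=\sum_{j\in S_t}\frac{p_j(t)}{o_j(t)},\qquad
F_t=\frac1\delta\sum_ip_i(t)\big(1-e^{-\delta\hat\ell_i(t)}\big).
\]
The arms outside $S_t$ have total probability at most $1/\sqrt T$. Dropping them from $F_t$ and using $1-e^{-x}\ge x-x^2/2$ for the rest gives
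\begin{equation}\label{eq:F}
\ip{p(t)}{\ell(t)}\le\E_tF_t+\delta v_t/2+1/\sqrt T.
\end{equation}

We now follow $\ln W$ through the epoch. Since $e^x\le1+2x$ on $[0,1]$, Steps 1 and 2 increase it by at most $-\delta F_t+2\delta^2v_t$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, a repayment of size $x$ from $B_{i,k}$ decreases it by at least $2^{-k}x/2$.

If $p_i(s)\ge2^{-k}$, then $B_{i,k}=0$ at the start of round $s$. So the loan of round $t$ to $B_{i,k}$ is repaid within the epoch whenever $2^{-k}\le\mu$, where $\mu=\max_{s\in I,\,s>t}p_i(s)$ (and $\mu=0$ in the last round). Furthermore,
\[
\sum_{k\in[m]:\,2^{-k}\le\mu}2^{-k}\ \ge\ \mu-2^{-m}\ \ge\ \bar p_i(t)-p_i(t)-2^{-m},
\]
and $2^{-m}\sum_iy_i(t)\le1$. Therefore all repayments together decrease $\ln W$ by at least
\[
\frac{\delta^2}{2m}\sum_{t\in I}\big(\ip{y(t)}{\bar p(t)}-v_t-1\big).
\]
At the start of the epoch $\ln W=\ln K$. At its end $\ln W\ge-\delta\sum_{t\in I}\hat\ell_{j^\star}(t)$ for any arm $j^\star$, because the balances are nonnegative. Combining these facts,
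\[
\sum_{t\in I}\Big(F_t+\frac{\delta v_t}2-\hat\ell_{j^\star}(t)\Big)\le\frac{\ln K}\delta+\delta|I|+\delta\sum_{t\in I}\Big(3v_t-\frac{\ip{y(t)}{\bar p(t)}}{2m}\Big).
\]
By $3x-ax^2\le9/(4a)$, the last sum equals
\[
\sum_{t\in I}\sum_{j\in S_t}p_j(t)\Big(\frac3{o_j(t)}-\frac{\bar o_j(t)}{2m\,o_j(t)^2}\Big)\le\frac{9m}2X .
\]
A new round adds at most $K$ to $X$ and does not increase the earlier terms, so $X\le\ln K/(m\delta^2)+K$. We sum over the epochs, take expectations, and use \eqref{eq:F}. With $\delta_\star$ the rate of the last epoch, this gives
\[
R\le2\sqrt T+\frac{9mK}{\sqrt T}+11\,\E\Big[\frac{\ln K}{\delta_\star}\Big].
\]
If there is only one epoch, then $1/\delta_\star=\sqrt T\le\sqrt{\cN}$. Otherwise the epoch with rate $2\delta_\star$ was ended by the test, so $\ln K/(4m\delta_\star^2)<2m\cN$ by Lemma~\ref{lem:X}. In both cases $\ln K/\delta_\star\le3m\sqrt{\cN\ln K}$. Finally, $m=O(\ln T)$.
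\end{proof}

\section{Conclusion \& Future Work}

The value of side observations depends on how they are arranged over time, and cannot be found by scoring each round separately. In the social setting it is governed by the worst single distribution over arms, and for arm-networks by the worst shrinking chain of sets.

Some gaps remain. Theorem~\ref{thm:log} uses adaptivity, and for a particular fixed schedule we locate the optimal regret only between $\Omega(\rho)$ and $O(\Lambda_K\rho)$. For arm-networks we have not determined the log factors, nor the optimal regret when $T<K^4$. It would also be interesting to know under which restrictions on the neighbors regret close to $\rho$ is possible without seeing their distributions.

\begin{thebibliography}{KNVM14}\small
\bibitem[ABP+13]{ABP13} B.~Acciaio, M.~Beiglb\"ock, F.~Penkner, W.~Schachermayer, J.~Temme. A trajectorial interpretation of Doob's martingale inequalities. \emph{Ann.\ Appl.\ Probab.}, 2013.
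\bibitem[ALNS17]{ALNS17} A.~Agarwal, H.~Luo, B.~Neyshabur, R.~Schapire. Corralling a band of bandit algorithms. \emph{COLT}, 2017.
\bibitem[ACDK15]{ACDK15} N.~Alon, N.~Cesa-Bianchi, O.~Dekel, T.~Koren. Online learning with feedback graphs: beyond bandits. \emph{COLT}, 2015.
\bibitem[ACG+17]{ACG17} N.~Alon, N.~Cesa-Bianchi, C.~Gentile, S.~Mannor, Y.~Mansour, O.~Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. \emph{SIAM J.\ Comput.}, 2017.
\bibitem[BM19]{BM19} Y.~Bar-On, Y.~Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. \emph{NeurIPS}, 2019.
\bibitem[CS17]{CS17} L.~E.~Celis, F.~Salehi. Lean from thy neighbor: stochastic \& adversarial bandits in a network. arXiv:1704.04470, 2017.
\bibitem[CGM19]{CGM19} N.~Cesa-Bianchi, C.~Gentile, Y.~Mansour. Delay and cooperation in nonstochastic bandits. \emph{JMLR}, 2019.
\bibitem[CLW21]{CLW21} L.~Chen, H.~Luo, C.-Y.~Wei. Impossible tuning made possible: a new expert algorithm and its applications. \emph{COLT}, 2021.
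\bibitem[CHK16]{CHK16} A.~Cohen, T.~Hazan, T.~Koren. Online learning with feedback graphs without the graphs. \emph{ICML}, 2016.
\bibitem[EECC23]{EECC23} K.~Eldowa, E.~Esposito, T.~Cesari, N.~Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. \emph{NeurIPS}, 2023.
\bibitem[EFHC22]{EFHC22} E.~Esposito, F.~Fusco, D.~van der Hoeven, N.~Cesa-Bianchi. Learning on the edge: online learning with stochastic feedback graphs. \emph{NeurIPS}, 2022.
\bibitem[JKL20]{JKL20} C.~Jung, S.~Kannan, N.~Lutz. Quantifying the burden of exploration and the unfairness of free riding. \emph{SODA}, 2020.
\bibitem[KC23]{KC23} T.~Koc\'ak, A.~Carpentier. Online learning with feedback graphs: the true shape of regret. \emph{ICML}, 2023.
\bibitem[KNV16]{KNV16} T.~Koc\'ak, G.~Neu, M.~Valko. Online learning with Erd\H{o}s--R\'enyi side-observation graphs. \emph{UAI}, 2016.
\bibitem[KNVM14]{KNVM14} T.~Koc\'ak, G.~Neu, M.~Valko, R.~Munos. Efficient learning by implicit exploration in bandit problems with side observations. \emph{NIPS}, 2014.
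\bibitem[MS11]{MS11} S.~Mannor, O.~Shamir. From bandits to experts: on the value of side-observations. \emph{NIPS}, 2011.
\bibitem[RF19]{RF19} A.~Rangi, M.~Franceschetti. Online learning with feedback graphs and switching costs. \emph{AISTATS}, 2019.
\bibitem[REGK14]{REGK14} S.~de Rooij, T.~van Erven, P.~Gr\"unwald, W.~Koolen. Follow the leader if you can, hedge if you must. \emph{JMLR}, 2014.
\bibitem[SL14]{SL14} J.~Steinhardt, P.~Liang. Adaptivity and optimism: an improved exponentiated gradient algorithm. \emph{ICML}, 2014.
\bibitem[WL18]{WL18} C.-Y.~Wei, H.~Luo. More adaptive algorithms for adversarial bandits. \emph{COLT}, 2018.
\bibitem[ZZLM26]{ZZLM26} M.~Zhang, Y.~Zhang, H.~Luo, P.~Mineiro. Near-optimal first-order regret for bandits with feedback graphs. arXiv:2610.40861, 2026.
\end{thebibliography}

\appendix

\section{Proofs of the Regret Lower Bounds}\label{app:lb}

\subsection{A Common Construction}

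Theorems~\ref{thm:lb} and~\ref{thm:netlb} follow from one lemma. A hidden good arm receives its advantage in the rounds in which it is hard to observe, and every arm carries a surcharge proportional to the information it provides. The lemma allows the individual to see the realized networks and, in the social setting, the neighbors' draws.

\begin{lem}\label{lem:lb}
Fix a sequence of distributions over networks. Let $u$ be a distribution on arms, let $A_1\supseteq\dots\supseteq A_T$ be subsets of its support, and let $u^t$ be $u$ conditioned on $A_t$ (with $u^t=0$ if $A_t=\emptyset$). Let $z>0$, and let $x_j(t)\ge0$ be numbers that vanish for $j\notin A_t$. Put $y_i(t)=\sum_j\omega_{ij}(t)u^t_jx_j(t)^2$. Suppose that
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $x_j(t)\sum_iu^t_i\omega_{ij}(t)\le1$ for all $j$ and $t$;
\item $\sum_tx_j(t)\le z$ for all $j$, and $S:=\sum_ju_j\sum_tx_j(t)\ge z/2$;
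\item if $z\ge16T$, then all $x_j(t)$ and $y_i(t)$ are at most $3\sqrt z$.
\end{enumerate}
Then every algorithm has regret at least $\sqrt z/320$ on some fixed sequence of losses.
\end{lem}
\begin{proof}
Let $R^\star$ be the largest regret of the algorithm over fixed sequences of $\{0,1\}$ losses.

Suppose first that $z<16T$. In each round give arm $1$ a fair random bit as its loss, and give all other arms the complementary bit. The individual's expected loss is $T/2$. A sum of $T$ random signs has second moment $T$ and fourth moment at most $3T^2$, so by H\"older's inequality its expected absolute value is at least $\sqrt{T/3}$. Hence $R^\star\ge\sqrt{T/12}\ge\sqrt z/320$.

Now let $z\ge16T$ and $\theta=1/(40\sqrt z)$. We may assume that $R^\star\le\theta z/2$, since otherwise we are done. Draw $J\sim u$. Under the law $P_0$, the losses are independent Bernoulli variables given $J$, and $\ell_i(t)$ has mean
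\[
\frac12+\frac\theta2\,y_i(t)\,\one\{J\in A_t\}.
\]
The law $P_1$ is the same, except that the mean of $\ell_J(t)$ is lowered by $\theta x_J(t)$. By (c), all means are within $3/40$ of $1/2$. Under either law, the expected regret against $J$ is at most $R^\star$. By (a), the surcharges on $J$ satisfy
\begin{equation}\label{eq:sur}
\E\sum_ty_J(t)\one\{J\in A_t\}=\sum_tu(A_t)\sum_ju^t_jx_j(t)^2\sum_iu^t_i\omega_{ij}(t)\le S\le z .
\end{equation}
Let $Y=\E_{P_0}\sum_ty_{a(t)}(t)\one\{J\in A_t\}$. By \eqref{eq:sur}, the regret under $P_0$ is at least $\frac\theta2(Y-z)$. So $Y\le2z$.

Because the sets are nested, under $P_0$ the history before round $t$ has the same law for all values $J\in A_t$. So, given the event $J\in A_t$, the arm $J$ has law $u^t$ and is independent of $a(t)$. Consider the two joint laws of $J$ and everything the individual sees and does. They differ only in the observed losses of $J$. The chain rule and the bound $\mathrm{kl}(\mu,\nu)\le(\mu-\nu)^2/(\nu(1-\nu))$ give
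\[
\mathrm{KL}(P_0\|P_1)\le5\theta^2\sum_t\E_{P_0}\big[\omega_{a(t),J}(t)\,x_J(t)^2\big]=5\theta^2Y\le\frac1{160}.
\]
By Pinsker's inequality, their total variation distance is at most $1/16$.

Let $G=\sum_tx_J(t)\one\{a(t)=J\}$, which lies in $[0,z]$. Condition (a) implies $u^t_jx_j(t)\le1$, so the same independence gives $\E_{P_0}G\le T\le z/16$. Hence $\E_{P_1}G\le z/8$. Under $P_1$ we drop the individual's own surcharges, which are nonnegative, and use \eqref{eq:sur} to get
\[
R^\star\ge\theta\big(S-S/2-\E_{P_1}G\big)\ge\theta z/8=\sqrt z/320 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

\begin{proof}
Let $z=\rho^2/2$ and $V_j(x)=\sum_t\min\{\rho,1/o_j(t,x)\}$. The function $V_j$ is continuous and nonincreasing, and $xV_j(x)$ is nondecreasing. Let $\pi_j$ be the largest $x\in[0,1]$ with $V_j(x)\ge z$, and let $\pi_j=0$ if there is none.

We claim that $\sum_j\pi_j\ge1$. If not, then every $\pi_j<1$, so $V_j(\pi_j)=z$ whenever $\pi_j>0$. It follows that $xV_j(x)\le z\max\{x,\pi_j\}$ for all $x\in[0,1]$. But then $\Gamma(\rho)\le z(1+\sum_j\pi_j)<\rho^2$, a contradiction.

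So $u=\pi/\sum_j\pi_j$ satisfies $V_j(u_j)\ge z$ on its support. Let every $A_t$ be this support, and for $j$ in it set
\[
x_j(t)=\frac z{V_j(u_j)}\min\Big\{\rho,\frac1{o_j(t,u_j)}\Big\}.
\]
In the social setting $\sum_iu_i\omega_{ij}(t)=o_j(t,u_j)$, so conditions (a) and (b) of Lemma~\ref{lem:lb} hold. For (c), we have $x_j(t)\le\rho$, $u_jx_j(t)\le1$ and $r_j(t)x_j(t)\le1$. Therefore
\[
y_i(t)\le u_ix_i(t)^2+\sum_jr_j(t)u_jx_j(t)^2\le2\rho\le3\sqrt z .
\]
The lemma gives regret at least $\rho/(320\sqrt2)\ge\rho/500$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:netlb}}

\begin{proof}
Let $A^\star_1\supseteq\dots\supseteq A^\star_T$ attain $\cN$. For $j\in A^\star_t$ let $g_j(t)=1/\sum_{i\in A_t^\star}\omega_{ij}(t)$, and let $g_j(t)=0$ otherwise. Put $V_j=\sum_tg_j(t)$, so that $\sum_jV_j=\cN$. Since $\sum_{n\le K}1/n\le1+\ln K$, there is an $n$ for which the $n$-th largest of the $V_j$, which we call $V$, satisfies $nV\ge\cN/(1+\ln K)$. Let $U$ be a set of $n$ arms with $V_j\ge V$, let $u$ be uniform on $U$, and let $A_t=A^\star_t\cap U$.

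Order $U$ by the last round in which each arm belongs to the chain, breaking ties arbitrarily. Let $U'$ consist of the first $\lceil n/2\rceil$ arms. If $j\in U'\cap A_t$, then all arms after $j$ in this order also lie in $A_t$, so $|A_t|\ge n/2$. Set
\[
z=\frac{nV}2,\qquad x_j(t)=\frac V{V_j}\cdot\frac n2\,g_j(t)\ \text{ for }j\in U',
\]
and $x_j(t)=0$ for all other arms. For $j\in U'\cap A_t$ we have $\sum_iu_i^t\omega_{ij}(t)\le2/(n\,g_j(t))$, which gives (a). Each $j\in U'$ has $\sum_tx_j(t)=z$, which gives (b). Finally $x_j(t)\le K$ and $y_i(t)\le K^2\le\sqrt T$, which gives (c). Lemma~\ref{lem:lb} now yields the theorem, as $z\ge\cN/(2(1+\ln K))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}

\begin{proof}
Let $L$ be the largest integer with $9^{L+1}<K$, let $n_k=9^{k+1}$, and let $G$ be any multiple of $n_L^2$. The game has phases $k=L,L-1,\dots,1$, in this order. Phase $k$ lasts $G/n_k$ rounds, so $T\le G/72$. It has a \emph{live set} $A_k$ of $n_k$ arms, with $A_{k-1}\subset A_k$, which we reveal when the phase starts. One neighbor plays uniformly on $A_k$, and the others deterministically cover exactly the complement of $A_k$. Thus $r_j(t)=1/n_k$ on $A_k$, and $r_j(t)=1$ elsewhere.

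\emph{The value of $\rho$.} For any distribution $u$,
\[
\sum_{t,j}\phi^\rho_{j,t}(u_j)\le T+G\sum_{j\in A_L}\ \sum_{k:\,j\in A_k}\min\{u_j,1/n_k\}.
\]
Let $k(j)$ be the smallest $k$ with $j\in A_k$, and let $s=\lceil\log_9L\rceil$. Bound the terms with $k<k(j)+s$ by $u_j$ and the others by $1/n_k$. The inner sum is then at most $su_j+\frac98\,9^{-s}/n_{k(j)}$. Since $\sum_{j\in A_L}1/n_{k(j)}\le L$, for every choice of the live sets we get
\[
\rho^2\le\bar\rho^{\,2}:=G(\log_9L+3).
\]

\emph{The losses.} Fix $A_L$ and draw $J$ uniformly from it. We will maintain that, given the individual's history, $J$ is uniform on $A_k$ at the start of phase $k$. Consider this phase, and write $n=n_k$ and $\Delta=n/(60\sqrt G)\le1/60$. Each $j\in A_k$ has a number $\xi_j$, which is $1$ when the phase starts. Call $j$ \emph{active} while $\xi_j\in(1/2,2)$. Whenever the individual observes an active arm $j$, multiply $\xi_j$ by $1+2\Delta$ if its loss is $0$, and by $1-2\Delta$ if its loss is $1$. Thus $\xi_j\in[1/3,3]$ always. All losses are fresh fair bits, except that the loss of $J$ has mean $1/2-\Delta$ while $J$ is active.

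The likelihood of the observations under $J=j$ is proportional to $\xi_j$. So the posterior $\pi$ of $J$ satisfies $\pi_j\le9/n$ throughout the phase. In particular, $\Pr[a(t)=J]\le9/n$.

At the end of a phase $k>1$, the posterior lies in the polytope of distributions on $A_k$ with entries at most $1/n_{k-1}$. The vertices of this polytope are the uniform distributions on sets of size $n_{k-1}$. Write $\pi$ as a mixture of them, with weight $\nu(A)$ on the set $A$. Choose $A_{k-1}=A$ with probability $\nu(A)\one\{J\in A\}/(n_{k-1}\pi_J)$. By Bayes' rule, $J$ is then uniform on $A_{k-1}$, as required.

\emph{The regret.} Given $J$, the process $1/\xi_J$ is a martingale within the phase. It moves only when $J$ is active and observed, and such a step has conditional variance at most $4\cdot4\Delta^2/(1-4\Delta^2)\le18\Delta^2$. In each round $J$ is observed with probability at most $10/n$. So at the end of the phase
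\[
\E(1/\xi_J-1)^2\le18\Delta^2\cdot\frac{10}n\cdot\frac Gn=\frac1{20}.
\]
If $J$ ever becomes inactive, then $|1/\xi_J-1|\ge1/2$ at the end of the phase. By Markov's inequality this has probability at most $1/5$. As $n\ge81$, the expected regret against $J$ in the phase is
\[
\Delta\sum_t\Pr[J\text{ is active in round }t,\ a(t)\ne J]\ge\frac{\Delta G}n\Big(1-\frac15-\frac19\Big)\ge\frac{\sqrt G}{90}.
\]
Sum over the phases, and fix a value of $J$ for which the regret is at least its average. This gives an adversary and neighbors with
\[
R\ge\frac{L\sqrt G}{90}=\frac{L\,\bar\rho}{90\sqrt{\log_9L+3}} .
\]
Since $L=\Theta(\ln K)$, the theorem follows.
\end{proof}

\section{Proofs of the Comparisons}\label{app:comp}

\subsection{Comparison to $\EXPN$}

\begin{proof}[Proof of Proposition~\ref{prop:expn}]
\emph{The schedule.} Split the arms into $s$ blocks of size $n$. Split each half of the horizon into $s$ equal periods, and call block $e$ \emph{neglected} in the $e$-th period of each half. Every neighbor plays uniformly on the neglected block with probability $1/b$, and uniformly on its complement otherwise. Then $Q_j(t)=1/n$ on the neglected block, and $Q_j(t)=(s+1)/n\ge b/K$ elsewhere. Each arm is neglected for $T/s$ rounds and $n/s=K/b$, so for every $u$,
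\[
\sum_t\gamma_t(u)\le\sum_ju_j\sum_t\frac1{Q_j(t)}\le\frac{2KT}b .
\]
Since $b\le K$, Lemma~\ref{lem:rho} gives $\rho^2\le3KT/b$.

\emph{The losses.} Let $H=\lceil T^{2/3}\rceil$. In each period of the first half, the arms outside the neglected block have loss $1$ in the first $H$ rounds, and the arms inside it have loss $1$ in the last $H$ rounds. All other losses in the first half are $0$. In the second half, arm $1$ has loss $0$ and all other arms have loss $1$. Below, $K$ is fixed and $T\to\infty$. By \eqref{eq:o}, all estimates are at most $n+1$.

\emph{A lower bound on the regret.} Let $\hat L_j(t)=\sum_{t'\le t}\hat\ell_j(t')$ and $\Psi_t(\delta)=-\delta^{-1}\ln\sum_je^{-\delta\hat L_j(t)}$. The derivative of $\Psi_t$ with respect to $1/\delta$ is minus the entropy of the distribution proportional to $e^{-\delta\hat L_j(t)}$. Hence the numbers $\psi_t=\Psi_t(\delta_t)-\Psi_t(\delta_{t+1})$ are nonnegative. Jensen's inequality gives $\ip{p(t)}{\hat\ell(t)}\ge\Psi_t(\delta_t)-\Psi_{t-1}(\delta_t)$, and $\Psi_0\le0$. Summing over $t$,
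\begin{equation}\label{eq:expnlb}
R_{\EXPN}\ge\E\sum_{t<T}\psi_t-\E\big[\hat L_1(T)-\Psi_T(\delta_T)\big].
\end{equation}
The quantity in brackets is always $O(T)$. Since $\delta_T=\Theta(T^{-1/2})$, it is $o(1)$ if $\hat L_j(T)-\hat L_1(T)\ge T/4$ for all $j>1$. By Chebyshev's inequality this condition fails with probability $O(1/T)$. So the last expectation in \eqref{eq:expnlb} is $O(1)$.

\emph{The first half.} It contains only $O(H)$ rounds with a nonzero loss. By Doob's maximal inequality, with probability $1-o(1)$ every $\hat L_j(t)$ with $t\le T/2$ is within $T^{0.35}$ of the true cumulative loss. Assume this event, and let $t_0=\lceil T^{0.8}\rceil$. For $t\ge t_0$ we have $\delta_t=O(T^{-0.4})$ and $\delta_t=\Omega(T^{-1/2})$. Thus $\delta_tT^{0.35}\to0$ and $\delta_tH\to\infty$, uniformly in $t$. This has two consequences.

First, the true cumulative losses are equal within each block. So for $t_0\le t\le T/2$ and $\delta\le\delta_{t_0}$, the distribution proportional to $e^{-\delta\hat L_j(t)}$ has all entries at most $(1+o(1))/n$. Its entropy is therefore at least $\ln n-o(1)$.

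Second, in all but $o(T)$ rounds of the first half, the neglected block leads all other arms by $H$ in true cumulative loss, and $p(t)$ is within $o(1)$ of the uniform distribution on it. In these rounds $\gamma_t(p(t))=n/2+o(1)$. Therefore $1/\delta_{T/2}\ge(\frac12-o(1))\sqrt{nT/\ln K}$, whereas $1/\delta_{t_0}=o(\sqrt T)$.

Since $\ln n\ge\frac12\ln K$, on this event
\[
\sum_{t<T}\psi_t\ge(\ln n-o(1))\Big(\frac1{\delta_{T/2}}-\frac1{\delta_{t_0}}\Big)\ge\Big(\frac14-o(1)\Big)\sqrt{nT\ln K}.
\]
Substituting this into \eqref{eq:expnlb} and using $n=K/\sqrt b$ completes the proof.
\end{proof}

\subsection{Comparison to Independence Numbers}

\begin{proof}[Proof of Proposition~\ref{prop:alpha}]
Let $U_1,\dots,U_T$ be independent, uniformly random subsets of $[K]$. In network $t$, join two distinct arms unless both lie in $U_t$. Then $\alpha_t\ge|U_t|$, and by symmetry $\sum_t|U_t|\ge KT/2$ with probability at least $1/2$.

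For a fixed nonempty set $A$, we have $f_t(A)\le1+|A\cap U_t|/(1+|A\setminus U_t|)$. A binomial variable $N$ with parameters $|A|-1$ and $1/2$ satisfies $\E[1/(1+N)]\le2/|A|$, so $\E f_t(A)\le2$. Also $0\le f_t(A)\le K$. By Hoeffding's inequality, a fixed chain has $\sum_tf_t(A_t)>4T$ with probability at most $e^{-8T/K^2}$.

A chain is determined by the round in which each arm leaves it, so there are $(T+1)^K$ chains. For $T\ge K^4$ we have $T/\ln(T+1)\ge K^4/\ln(K^4+1)\ge K^3/4$, that is, $(T+1)^K\le e^{4T/K^2}$. Hence $\Pr[\cN>4T]\le e^{-4T/K^2}<1/2$, and some realization has both properties.
\end{proof}

\end{document}
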